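# A Newton projection method that converges superlinearly at nonsmooth solutions of semialgebraic split feasibility problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton projection method for the split feasibility problem (SFP) follows each regularized Newton step by a projection onto a separating hyperplane. We ask whether it can converge superlinearly to a solution at which the projection operator in the merit function is not differentiable. We show that the known rate theorem excludes such solutions, and that the hyperplane step can make the rate linear there. We then recover fast convergence for semialgebraic sets under a local error bound. In our variant both sets enter the merit function and the regularization parameter tends to zero slowly. A Newton step that fails a tight test is replaced by gradient steps, and the metric is changed after repeated failures. Only finitely many steps fail, and the iterates converge Q-superlinearly with one generalized Jacobian and one linear system per iteration. No nonsingularity, strict complementarity or uniqueness is assumed. If the solution is unique, almost every fixed metric works and the Newton matrices converge. An example shows that some restriction on the decay of the parameter is needed.

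**Keywords** Split feasibility problem · Newton projection method · Generalized Jacobian · Error bound · Rayleigh quotient · Superlinear convergence

**Mathematics Subject Classification** 90C25 · 90C53 · 65K05

## 1 Introduction

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q .$$
Its standard solver is Byrne's CQ algorithm [2], a projected gradient method for $\frac12\operatorname{dist}(Ax,Q)^2$.

Qu, Wang and Xiu [3] adapted the Newton projection method of Solodov and Svaiter [4,5] to this problem. For $C=\mathbb R^n$, an exact accepted iteration reads
$$y^k=x^k-(G_k+\mu_kI)^{-1}g(x^k),\qquad x^{k+1}=x^k-\frac{\langle g(y^k),x^k-y^k\rangle}{\|g(y^k)\|^2}\,g(y^k). \tag{1.1}$$
Here $g$ is the gradient of the merit function, and $G_k$ is built from a generalized Jacobian of the projection $P_Q$. The second step brings the iterate closer to every solution, which gives global convergence. Superlinear convergence is proved in [3] at a regular solution, under four further assumptions meant to handle the nonsmoothness of $P_Q$.

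For a solvable SFP, those hypotheses force $P_Q$ to be affine near $Ax^*$ (Proposition 2.2). This leaves a natural question.

*Can iteration (1.1) converge superlinearly to a solution at which the projection is not differentiable?*

Semismoothness does not settle it. The hyperplane step is accurate only if $g(y^k)$ is almost parallel to $x^k-x^*$. The point $y^k$ may be very close to $x^*$ and yet lie in another direction from it, where $g$ has another Jacobian. In Example 1 below, the method zigzags for this reason, although the problem is polyhedral and all Newton matrices are positive definite.

The rate results we know for hyperplane Newton methods [4–6] need smoothness near the solution. So do those for regularized Newton methods under an error bound alone [7,8]. For nonsmooth maps, one-step results assume nonsingular generalized Jacobians [9], strict complementarity [10], or further conditions on the smooth pieces [11]. The method of [12] obtains its fast local steps by skipping the hyperplane. For polyhedral projection, and for semidefinite programs under weak regularity conditions, [13,14] correct the iterate so that a nonsingular Jacobian becomes available. Finally, Pang [15,16] and Charisopoulos and Davis [17] obtain superlinear convergence for nonsmooth problems by collecting several linearizations for each fast step.

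We answer the question affirmatively for semialgebraic sets. We put $C$ into the merit function and run (1.1) in a Euclidean metric that the algorithm may change. Under a local error bound, all but finitely many Newton steps are accepted, the metric is eventually fixed, and
$$\|x^{k+1}-x^*\|=O(\mu_k)\,\|x^k-x^*\|$$
for any prescribed parameters with $\mu_k\to0$ and $\mu_{k+1}/\mu_k\to1$ (Theorem 4.5). This holds from every starting point, with possibly singular Newton matrices and nonisolated solutions. It covers every system of linear matrix inequalities that has a Slater point. The proof applies to any convex semialgebraic function with Lipschitz gradient. Even without the hyperplane step (Remark 4.8), we know of no earlier one-step superlinear result for this class under an error bound alone.

The reason is that the iteration steers itself away from the nonsmooth directions. Near $x^*$ it acts as inverse iteration for a nonlinear eigenvalue problem. For almost every metric, each relevant eigenvector is a direction in which the problem is smooth. If $\mu_k$ decreases slowly, the error aligns with such a direction faster than the hyperplane step can disturb it.

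Several ingredients are borrowed. The decrease of Rayleigh quotients is familiar from nonlinear power methods and gradient flows [18,19], and related quotients drive the proof of Thom's gradient conjecture [20]. Our genericity argument is in the spirit of [21], although we perturb the metric and leave the problem unchanged. Variable metrics in hybrid proximal methods appear in [22].

Section 2 studies the merit function at a solution. Section 3 states the algorithm and proves global convergence, and Section 4 proves the rate. Section 5 gives two examples that explain the design, and Section 6 concludes.

## 2 The merit function and its properties at a solution

We use the proximity function of [23],
$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2+\tfrac12\operatorname{dist}(x,C)^2 . \tag{2.1}$$
It is convex, and its gradient
$$g(x)=A^T(Ax-P_Q(Ax))+x-P_C(x)$$
is Lipschitz with constant $L=\|A\|^2+1$. If the SFP is solvable, its solutions are the zeros of $g$. If also $C$ and $Q$ are semialgebraic, then $f$ satisfies the following standing assumption.

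**(H)** The function $f:\mathbb R^n\to\mathbb R$ is convex and semialgebraic, $g=\nabla f$ is $L$-Lipschitz, and $X^*=g^{-1}(0)$ is nonempty.

We use these facts about semialgebraic sets and maps [24]:

- They are preserved by first-order definitions, and a semialgebraic null set is nowhere dense.
- A map is $C^2$ outside a closed semialgebraic set of lower dimension.
- Dimension is additive over fibres of constant dimension and does not increase under projections. Also $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- A bounded function of $t>0$ has a limit as $t\downarrow0$, approached at a rate $O(t^\alpha)$ with $\alpha>0$.

Fix a closed semialgebraic set $Z$ with $\dim Z<n$ outside which $g$ is $C^1$. A *Newton matrix* at $x$ is a symmetric matrix $G$ with $0\preceq G\preceq LI$ that equals $\nabla g(x)$ if $x\notin Z$. The algorithm does not need to know $Z$. Elements of the Clarke Jacobian $\partial g(x)$ qualify, and so do the matrices used in practice.

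**Proposition 2.1** *Let $C$ and $Q$ be semialgebraic. For a suitable $Z$, every matrix*
$$A^T(I-V)A+I-V',\qquad V\in\partial P_Q(Ax),\quad V'\in\partial P_C(x),$$
*is a Newton matrix of (2.1) at $x$.*

*Proof* The matrices $V,V'$ are symmetric with eigenvalues in $[0,1]$; see [3, Proposition 2.2]. A semialgebraic Lipschitz map $P$ obeys the chain rule along every absolutely continuous curve $\gamma$: for almost every $s$, $(P\circ\gamma)'(s)=V\gamma'(s)$ for all $V\in\partial P(\gamma(s))$. This is [25, Theorem 5.8], applied to each component.

Apply this to $P_C$ along coordinate lines, and to $P_Q$ along their images under $A$. By Fubini's theorem, all the displayed matrices equal $\nabla g(x)$ for almost every $x$. The exceptional set is semialgebraic, so its closure can be added to $Z$. □

The *local error bound* holds at $x^*\in X^*$ if, for some $\kappa>0$,
$$\operatorname{dist}(x,X^*)\le\kappa\|g(x)\|\qquad\text{for all }x\text{ near }x^*. \tag{2.2}$$
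For a solvable SFP we have $\|g(x)\|^2/(2L)\le f(x)\le\|g(x)\|\operatorname{dist}(x,X^*)$. So (2.2) is the usual linear regularity condition
$$\operatorname{dist}(x,X^*)=O\big(\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q)\big).$$

We next recall the hypotheses of [3, Theorem 4.5]. Let $x^k\in C$ converge to a solution $x^*$ of the SFP. Put $g_Q(x)=A^T(Ax-P_Q(Ax))$, and assume $r^k=x^k-P_C(x^k-g_Q(x^k))\ne0$. With $V_k\in\partial P_Q(Ax^k)$ and $\tau\in(0,1)$, the hypotheses include:

- (A2) $V_k\to V_*$;
- (A3) $\sup\{\|P_Q(Ax^k+h)-P_Q(Ax^k)-V_kh\|/\|h\|:0<\|h\|\le\|r^k\|^\tau\}\to0$;
- (A4) $P_Q(Ax^k)-P_Q(Ax^*)-V_kA(x^k-x^*)=o(\|x^k-x^*\|)$;
- regularity: with $G_*=A^T(I-V_*)A$, the inclusion $0\in\omega+G_*(x-x^*)+N_C(x)$ has a unique solution near $x^*$ for small $\omega$, and this solution is Lipschitz in $\omega$.

**Proposition 2.2** *For arbitrary closed convex $C$ and $Q$, these hypotheses imply $Ax^*\in\operatorname{ri}Q$. Hence $P_Q$ is affine near $Ax^*$.*

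*Proof* The point $x^k-r^k$ solves the inclusion for
$$\omega_k=g_Q(x^k)-G_*(x^k-x^*)+(G_*-I)r^k .$$
By (A2) and (A4), $\omega_k=o(\|x^k-x^*\|)+O(\|r^k\|)$. Regularity then gives $\|x^k-x^*\|=O(\|r^k\|)=o(s_k)$, where $s_k=\|r^k\|^\tau$. Now (A2) and (A3) yield
$$\frac{P_Q(Ax^*+s_ku)-Ax^*}{s_k}\to V_*u\qquad(\|u\|\le1).$$
The left side tends to the projection of $u$ onto the tangent cone of $Q$ at $Ax^*$ [26]. That projection is therefore linear, and the cone is a subspace. This means $Ax^*\in\operatorname{ri}Q$. Near such a point, $P_Q$ is the projection onto the affine hull of $Q$. □

From now on (H) is in force. We describe $g$ near a point $x^*\in X^*$. The estimate in part (i) below is known; compare [27].

**Lemma 2.3** *The limit $g_0(u)=\lim_{t\downarrow0}g(x^*+tu)/t$ exists for all $u$, and the following hold.*

(i) *The map $g_0$ is semialgebraic and $L$-Lipschitz. It is the gradient of a convex function $f_0\ge0$ that is positively homogeneous of degree two. For some $\alpha>0$,*
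$$g(x^*+h)=g_0(h)+O(\|h\|^{1+\alpha}).$$

(ii) *There is an open dense semialgebraic cone $U\subseteq\mathbb R^n\setminus\{0\}$ on which $g_0$ is $C^2$, with the following property. For each compact $B\subset U$, the set $x^*+tB$ misses $Z$ for small $t>0$, and for some $\alpha'>0$,*
$$\sup_{u\in B}\|\nabla g(x^*+tu)-\nabla g_0(u)\|=O(t^{\alpha'}).$$

*Proof* (i) Put $g_t(u)=g(x^*+tu)/t$. This is bounded and semialgebraic in $t$, so the limit exists. The maps $g_t$ are $L$-Lipschitz, so the convergence is locally uniform. They are the gradients of the nonnegative convex functions $[f(x^*+tu)-f(x^*)]/t^2$, which therefore converge to a function $f_0$ as stated. Finally, $\sup_{\|u\|=1}\|g_t(u)-g_0(u)\|$ is semialgebraic in $t$ and tends to zero.

(ii) The set $Z'=\{(t,u):t>0,\ x^*+tu\in Z\}$ has dimension at most $n$. Hence the points $u$ with $(0,u)\in\operatorname{cl}Z'$ form a set of dimension less than $n$.

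For $t>0$ and $(t,u)\notin Z'$, let $\Phi(t,u)=\nabla g(x^*+tu)=\nabla g_t(u)$. The graph of $\Phi$ has dimension $n+1$, so its closure meets $\{t=0\}$ in a set of dimension at most $n$. Thus, for $u$ outside a set of dimension less than $n$, the map $\Phi$ has finitely many cluster values at $(0,u)$.

If $u$ avoids both exceptional sets, then $\Phi$ is bounded and continuous on small half-balls around $(0,u)$. Its set of cluster values is then connected, and so is a single point.

Let $U$ be the interior of the set of all $u\neq0$ such that $(0,u)\notin\operatorname{cl}Z'$, $\Phi$ has a limit at $(0,u)$, and $g_0$ is $C^2$ near $u$. This is an open dense semialgebraic cone. On its compact subsets $\nabla g_t$ converges uniformly, necessarily to $\nabla g_0$. On a closed ball in $U$ the maximal error is semialgebraic in $t$, which gives the rate. Finitely many such balls cover $B$. □

By homogeneity, $\nabla g_0(u)u=g_0(u)$ on $U$.

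**Definition 2.4** A positive definite matrix $M$ is *generic for $x^*$* if every solution of
$$g_0(u)=\lambda Mu,\qquad u\ne0,\quad\lambda>0, \tag{2.3}$$
satisfies $u\in U$ and $\ker(\nabla g_0(u)-\lambda M)=\mathbb Ru$.

**Lemma 2.5** *The positive definite matrices that are not generic for $x^*$ form a nowhere dense null set.*

*Proof* The set is semialgebraic, so it suffices to show that it is null. Let $d=n(n+1)/2$, and normalize $\|u\|=1$. The linear map $M\mapsto Mu$ from symmetric matrices to $\mathbb R^n$ is onto. So for fixed $(u,\lambda)$, the matrices satisfying (2.3) form a set of dimension at most $d-n$.

The unit vectors outside $U$ form a set of dimension at most $n-2$. The matrices for which (2.3) has a solution outside $U$ therefore form a set of dimension at most $(n-2)+1+(d-n)=d-1$.

For unit vectors $u\in U$, the map $(u,\lambda,M)\mapsto g_0(u)-\lambda Mu$ is a $C^2$ submersion. By the parametric Sard theorem, for almost every $M$ its derivative in $(u,\lambda)$ is invertible at each zero. Then $\nabla g_0(u)-\lambda M$ is injective on $u^\perp$, and it annihilates $u$. □

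## 3 The algorithm and its global convergence

Let $\mathcal M$ be the set of symmetric matrices with $I\preceq M\preceq2I$. Write $\|x\|_M=\langle Mx,x\rangle^{1/2}$, and let $\operatorname{dist}_M$ be the associated distance.

**Algorithm 3.1**

*Step 0.* Choose $x^0\in\mathbb R^n$, matrices $M_1,M_2,\ldots\in\mathcal M$, and numbers $\mu_k\in(0,\frac12]$ with
$$\mu_k\to0,\qquad \mu_{k+1}/\mu_k\to1. \tag{3.1}$$
Set $k=0$ and $j=1$.

*Step 1.* If $g(x^k)=0$, stop. Otherwise let $M=M_j$, take a Newton matrix $G_k$ at $x^k$, and compute
$$y^k=x^k-(G_k+\mu_kM)^{-1}g(x^k),\qquad e^k=g(y^k)+\mu_kM(y^k-x^k).$$

*Step 2.* If
$$\|e^k\|_{M^{-1}}\le\mu_k^6\,\|y^k-x^k\|_M, \tag{3.2}$$
accept the Newton step, set
$$x^{k+1}=x^k-\frac{\langle g(y^k),x^k-y^k\rangle}{\|g(y^k)\|_{M^{-1}}^2}\,M^{-1}g(y^k),$$
and go to Step 4.

*Step 3.* Reject the Newton step. Obtain $x^{k+1}$ from $x^k$ by $k+1$ gradient steps $x\mapsto x-\frac1{2L}M^{-1}g(x)$. If at least $j$ rejections have occurred with the current value of $j$, and $\|g(x^{k+1})\|\le2^{-j^2}$, increase $j$ by one.

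*Step 4.* Increase $k$ by one and return to Step 1.

Note that $e^k=g(y^k)-g(x^k)-G_k(y^k-x^k)$ is the linearization error.

The iterations with a given value of $j$ form *phase $j$*. A *move* is an accepted update in Step 2 or a single gradient step in Step 3. The *points of iteration $k$* are $x^k$, $x^{k+1}$ and any intermediate gradient iterates. We assume from now on that the algorithm does not stop, so none of these points lies in $X^*$.

The substitution $x\mapsto M^{1/2}x$ turns iterations with metric $M$ into iterations with metric $I$. It preserves (H) with the same $L$, and it maps Newton matrices to Newton matrices.

**Lemma 3.2** *Every move $x\to x^+$ with metric $M$ is well defined, and for all $z\in X^*$,*
$$\|x^+-z\|_M^2\le\|x-z\|_M^2-\frac{\|g(x)\|_{M^{-1}}^2}{4(L+1)^2}. \tag{3.3}$$
*If the Newton step is accepted, then also*
$$\|x^{k+1}-y^k\|_M\le\mu_k^5\|y^k-x^k\|_M,\qquad \|y^k-x^k\|_M\le2\operatorname{dist}_M(x^k,X^*). \tag{3.4}$$

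*Proof* Let $M=I$. For a gradient step, (3.3) follows from $\langle g(x),x-z\rangle\ge\|g(x)\|^2/L$.

For an accepted step we argue as in [3,4], dropping the index $k$. We have $\|y-x\|\ge\|g(x)\|/(L+1)>0$ and $g(y)=\mu(x-y)+e$. By (3.2) and monotonicity,
$$\langle g(y),x-y\rangle>0\ge\langle g(y),z-y\rangle .$$
So $x^+$ is the projection of $x$ onto a halfspace containing $X^*$, and
$$\|x^+-z\|^2\le\|x-z\|^2-\|x^+-x\|^2. \tag{3.5}$$
The vector $x^+-y$ is the component of $x-y$ orthogonal to $g(y)$. Hence $\|x^+-y\|\le\|e\|/\mu\le\mu^5\|y-x\|$, and so $\|x^+-x\|\ge\frac12\|y-x\|$. The remaining claims follow from (3.5). □

**Theorem 3.3** *Under (H), the iterates, together with the intermediate points, converge to some $x^*\in X^*$.*

*Proof* Suppose there is a last phase. By (3.3) the points are bounded and $g$ tends to zero along them. So they have a cluster point in $X^*$, and (3.3) gives convergence to it.

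Now suppose there are infinitely many phases. Let $a^j$ be the first point of phase $j$, and put $D_j=\operatorname{dist}(a^j,X^*)$. If $x'$ comes after $x$ in the same phase, (3.3) gives
$$\|x'-z\|\le\sqrt2\,\|x-z\|\quad(z\in X^*),\qquad\text{hence}\qquad\|x'-x\|\le3\operatorname{dist}(x,X^*). \tag{3.6}$$
In particular $\|a^j\|=O(2^{j/2})$.

The functions $\operatorname{dist}(\cdot,X^*)$ and $\|g\|$ are continuous and semialgebraic, and they have the same zeros. By the global Łojasiewicz inequality [24, Proposition 2.6.2 and Theorem 2.6.6], there are $c,p,N>0$ with
$$\operatorname{dist}(x,X^*)^N\le c\,(1+\|x\|^2)^p\,\|g(x)\|\qquad(x\in\mathbb R^n).$$
Since $\|g(a^{j+1})\|\le2^{-j^2}$, we get $\sum_jD_j<\infty$. By (3.6) the points form a Cauchy sequence, and their limit lies in $X^*$. □

## 4 Analysis of the convergence rate

Throughout this section, (H) holds and the error bound (2.2) holds at the limit $x^*$.

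**Lemma 4.1** *There is $q<1$ such that, for large $k$, every point $x$ of iteration $k$ satisfies*
$$\|x-x^*\|\le12\operatorname{dist}(x,X^*)=O(q^k).$$

*Proof* By (2.2) and (3.3), each late move multiplies $\operatorname{dist}_M(\cdot,X^*)$ by at most a fixed $q<1$. A change of metric multiplies the distance by at most $\sqrt2$, and it occurs only after the $k+1$ moves of Step 3. This gives the bound $O(q^k)$.

In a last phase, the first inequality follows from (3.6). If there is no last phase, the same contraction gives $D_{i+1}\le D_i/2$ for large $i$. For $x$ in a late phase $j$, (3.6) then yields
$$\|x-x^*\|\le3\operatorname{dist}(x,X^*)+6D_{j+1}\le(3+6\sqrt2)\operatorname{dist}(x,X^*).\qquad\square$$

We write $\mathcal E_k$ for any quantity that decays at least geometrically in $k$, uniformly over the moves of iteration $k$. By (3.1), $\mu_k^{1/k}\to1$. Hence dividing $\mathcal E_k$ by a fixed power of $\mu_k$ gives a quantity of the same kind.

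For the next three lemmas, fix $M\in\mathcal M$ generic for $x^*$, and consider only iterations that use this metric. Change variables so that $M=I$ and $x^*=0$. Constants may depend on $M$ and on the run, but not on $k$ or on the phase.

For a unit vector $u$, define the Rayleigh quotient and its residual by
$$R(u)=2f_0(u)=\langle g_0(u),u\rangle,\qquad b(u)=g_0(u)-R(u)u,\qquad\delta(u)=\|b(u)\|.$$
Then $0\le R\le L$ and $b(u)\perp u$, and $R$ and $\delta$ are Lipschitz on the sphere. For unit vectors $w,w'$ we have $\langle w,w'-w\rangle\le0$, so the descent inequality for $f_0$ gives
$$R(w')\le R(w)+2\delta(w)\|w'-w\|+L\|w'-w\|^2. \tag{4.1}$$

Let $u=x/\|x\|$ be the direction of a late point $x$. By (2.2) and Lemmas 4.1 and 2.3(i), $\|g_0(u)\|$ is bounded away from zero. Since $R(u)\ge\|g_0(u)\|^2/L$, all these directions lie in
$$\Omega=\{u:\|u\|=1,\ R(u)\ge\rho\}$$
for some $\rho>0$.

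Let $E$ be the set of zeros of $\delta$ in $\Omega$, and put $\Lambda=R(E)$. The set $E$ consists of the critical points of $R$ in $\Omega$, and it contains the maximizers of $R$. At $\bar u\in E$, the derivative of $b$ along the sphere is $\nabla g_0(\bar u)-R(\bar u)I$ restricted to $\bar u^\perp$. It is injective because $M$ is generic. Hence, near $\bar u$,
$$\|u-\bar u\|=O(\delta(u)),\qquad R(u)-R(\bar u)=O(\|u-\bar u\|^2).$$
By compactness, $E$ is a finite subset of $U$, and on $\Omega$,
$$\operatorname{dist}(u,E)=O(\delta(u)),\qquad\operatorname{dist}(R(u),\Lambda)=O(\delta(u)^2). \tag{4.2}$$

We first show that every move decreases $R$, up to a small error.

**Lemma 4.2** *There are $c_1,c_2>0$ such that, for large $k$, the directions $u,u^+$ before and after any move of iteration $k$ satisfy*
$$R(u^+)\le R(u)-c_1\big(\delta(u)^2+\|u^+-u\|^2\big)+c_2\mu_k^8. \tag{4.3}$$

*Proof* Let the move be $x\to x^+$, with $x=tu$, and write $\mu=\mu_k$.

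*Gradient step.* By Lemmas 2.3(i) and 4.1,
$$\frac{x^+}t=\Big(1-\frac{R(u)}{2L}\Big)\big(u-\gamma b(u)\big)+\mathcal E_k,\qquad\gamma=\frac1{2L-R(u)}\in\Big[\frac1{2L},\frac1L\Big].$$
The vector $u-\gamma b(u)$ has norm at least one. Its direction $w$ satisfies $\|w-u\|\le\delta(u)/L$ and
$$R(w)\le2f_0(u-\gamma b(u))\le R(u)-(2\gamma-L\gamma^2)\delta(u)^2\le R(u)-\frac{\delta(u)^2}{2L}.$$
Since $u^+=w+\mathcal E_k$, (4.3) follows.

*Accepted Newton step.* Put $\bar y=y^k/t$. By (3.4), $\|\bar y-u\|\le2$. By (3.2) and Lemma 2.3(i),
$$g_0(\bar y)+\mu(\bar y-u)=O(\mu^6).$$
Let $v$ solve $g_0(v)+\mu(v-u)=0$. The map $g_0+\mu I$ is strongly monotone with modulus $\mu$, so $\bar y=v+O(\mu^5)$. With $w=v/\|v\|$, (3.4) and homogeneity give
$$\frac{x^+}t=v+O(\mu^5),\qquad\|v\|=\frac\mu{\|\mu w+g_0(w)\|}\ge\frac\mu{L+1}. \tag{4.4}$$
Hence $u^+=w+O(\mu^4)$. Since $u^+\in\Omega$, we have $R(w)\ge\rho/2$ for large $k$.

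The vector $u$ is the direction of $\mu w+g_0(w)$, and therefore of $w+\xi$, where
$$\xi=\frac{b(w)}{\mu+R(w)}\perp w .$$
The vector $\xi$ is bounded uniformly in $k$. Convexity of $f_0$ gives
$$(1+\|\xi\|^2)R(u)=2f_0(w+\xi)\ge R(w)+2\langle b(w),\xi\rangle\ge(1+2\|\xi\|^2)R(w).$$
Thus $R(u)-R(w)\ge c\|\xi\|^2$ for a constant $c>0$. Also $\delta(w)=O(\|\xi\|)$, so (4.1) yields
$$R(u^+)\le R(u)-c\|\xi\|^2+O(\|\xi\|\mu^4+\mu^8)\le R(u)-\frac c2\|\xi\|^2+O(\mu^8).$$
Finally $\|u-w\|\le\|\xi\|$, which gives $\delta(u)=O(\|\xi\|)$ and $\|u^+-u\|\le\|\xi\|+O(\mu^4)$. This proves (4.3). □

Next, the Newton step is accepted when the direction is close to $E$. The threshold $\mu_k^7$ is much larger than the error $\mu_k^8$ in (4.3), which explains the exponent in (3.2).

**Lemma 4.3** *There is $c_3>0$ such that, for large $k$, the Newton step is accepted whenever $\delta(x^k/\|x^k\|)^2\le c_3\mu_k^7$.*

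*Proof* Write $x^k=tu$, $\mu=\mu_k$ and $\bar y=y^k/t$, and suppose $\delta(u)^2\le\mu^7$. By (4.2), $u$ tends to $E$, so it lies in a fixed compact neighbourhood of $E$ inside $U$. Let $H=\nabla g_0(u)\succeq0$. Lemma 2.3 gives
$$G_k=H+\mathcal E_k,\qquad g(x^k)/t=Hu+\mathcal E_k .$$
Since $\|\bar y-u\|\le L/\mu$, the Newton equation becomes
$$(H+\mu I)\bar y=\mu u+\mathcal E_k. \tag{4.5}$$
Put
$$s=\frac\mu{R(u)+\mu}\le\frac\mu\rho,\qquad h=-(H+\mu I)^{-1}b(u).$$
Then $\|h\|\le\delta(u)/\mu\to0$. From $Hu=R(u)u+b(u)$ we get $(H+\mu I)s(u+h)=\mu u$. Hence $\bar y=s(u+h)+\mathcal E_k$. By (4.5) and Taylor's theorem,
$$\frac{e^k}t=g_0(\bar y)-H\bar y+\mathcal E_k=s\big[g_0(u+h)-g_0(u)-Hh\big]+\mathcal E_k=O\Big(\frac{\delta(u)^2}\mu\Big)+\mathcal E_k .$$
Moreover $\bar y\to0$, so $\|y^k-x^k\|\ge t/2$. Thus (3.2) holds for large $k$ if $\delta(u)^2\le c_3\mu^7$ and $c_3$ is small enough. □

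**Lemma 4.4** *There is $k_0$ such that any run of consecutive iterations with metric $M$ and indices $k\ge k_0$ contains at most $4|\Lambda|+1$ rejections.*

*Proof* All indices below are taken large. By (4.2) and (4.3), there is $\beta\in(0,1)$ such that each move of iteration $k$ satisfies
$$R(u^+)\le R(u)-\beta\operatorname{dist}(R(u),\Lambda)+c_2\mu_k^8. \tag{4.6}$$

Fix a number $\ell\notin\Lambda$, and let $d=\operatorname{dist}(\ell,\Lambda)$. Once $c_2\mu_k^8\le\beta d/2$, we have
$$R(u)\le\ell\quad\Longrightarrow\quad R(u^+)\le\ell. \tag{4.7}$$
Indeed, if $R(u)\le\ell$, then either $R(u)\le\ell-d/2$ or $\operatorname{dist}(R(u),\Lambda)\ge d/2$.

Choose $\zeta>0$ so that the intervals $[\lambda-\zeta,\lambda+\zeta]$, $\lambda\in\Lambda$, are disjoint. Their $2|\Lambda|$ endpoints cut the line into intervals that are open on the left. By (4.7), $R$ passes through these intervals only downwards.

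Let $k<k'$ be successive rejections in the run. We claim that $R$ changes interval between $x^k$ and $x^{k'+1}$. Grouping the rejections into disjoint successive pairs then proves the lemma.

Suppose that $R$ stays in one interval. If that interval contains no point of $\Lambda$, each of the $k+1$ moves of iteration $k$ lowers $R$ by at least $\beta\zeta/2$. This is impossible, since $0\le R\le L$. So the interval is $(\lambda-\zeta,\lambda+\zeta]$ for some $\lambda\in\Lambda$, and $a=R-\lambda$ obeys
$$a^+\le a-\beta|a|+c_2\mu_i^8 \tag{4.8}$$
at each move of iteration $i$, for $k\le i\le k'$.

After the gradient steps of iteration $k$, (3.1) and (4.8) give
$$a\le(1-\beta)^{k+1}\zeta+\frac{c_2}\beta\mu_k^8\le\frac{2c_2}\beta\mu_{k+1}^8 .$$
The bound $a\le(2c_2/\beta)\mu_i^8$ at $x^i$ then persists up to $i=k'$, because $(1-\beta/2)\mu_i^8\le\mu_{i+1}^8$.

Iteration $k'$ is a rejection, so $\delta^2>c_3\mu_{k'}^7$ at $x^{k'}$ by Lemma 4.3. By (4.3), its first gradient step leads to
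$$a\le-c_1c_3\mu_{k'}^7+O(\mu_{k'}^8)\le-\tfrac12c_1c_3\mu_{k'}^7 .$$
By (4.8), each of the remaining $k'$ steps multiplies $-a$ by at least $1+\beta/2$. But $(1+\beta/2)^{k'}\mu_{k'}^7\to\infty$, which contradicts $|a|\le\zeta$. □

We return to the original variables. The limit $x^*$ may depend on the metrics used, so a metric generic for it cannot simply be selected in advance. We therefore let the same metrics recur.

**Theorem 4.5** *Assume (H), and let every element of a dense subset of $\mathcal M$ occur infinitely often among $M_1,M_2,\ldots$. From any starting point, Algorithm 3.1 either stops at a point of $X^*$ or converges to some $x^*\in X^*$. In the second case, if (2.2) holds at $x^*$, then only finitely many Newton steps are rejected, the metric is eventually constant, and*
$$\|x^{k+1}-x^*\|=O(\mu_k)\,\|x^k-x^*\|. \tag{4.9}$$
*In particular, the convergence is Q-superlinear.*

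*Proof* Convergence is Theorem 3.3. Suppose there are infinitely many rejections. Since $g(x^k)\to0$, every phase ends, and phase $j$ contains at least $j$ rejections. The set $\mathcal M$ has interior points, so by Lemma 2.5 the dense subset contains a matrix $M$ generic for $x^*$. This matrix is used in arbitrarily late phases, which contradicts Lemma 4.4.

So all late steps are accepted and use one metric. By (3.2) and (3.4), $y^k\to x^*$ and $\|g(y^k)\|=O(\mu_k)\operatorname{dist}(x^k,X^*)$. As for the proximal point method [28], it follows that
$$\operatorname{dist}(x^{k+1},X^*)\le\|x^{k+1}-y^k\|+\kappa\|g(y^k)\|=O(\mu_k)\operatorname{dist}(x^k,X^*).$$
Lemma 4.1 now gives (4.9). □

For example, $\mu_k=\frac12\exp(-k/\log(k+3))$ gives $\|x^k-x^*\|\le\exp(-k^{2-o(1)})$.

For a unique solution the metric need not change. The convergence of the Newton matrices, which [3] obtains from assumption (A2), is then a conclusion.

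**Theorem 4.6** *Assume (H), $X^*=\{x^*\}$ and (2.2). For every $M\in\mathcal M$ outside a nowhere dense null set, each infinite run of Algorithm 3.1 with $M_j\equiv M$ has only finitely many rejections. Moreover, there is a solution $(\bar u,\lambda)$ of (2.3) such that*
$$\frac{x^k-x^*}{\|x^k-x^*\|_M}\to\bar u,\qquad G_k\to\nabla g_0(\bar u),\qquad\frac{\|x^{k+1}-x^*\|_M}{\mu_k\|x^k-x^*\|_M}\to\frac1\lambda .$$

*Proof* Take $M$ generic for $x^*$ and normalize as before. Lemma 4.4 gives the first claim. Let $u^k$ be the direction of $x^k$. For each $\ell\notin\Lambda$, (4.7) holds for large $k$, so $R(u^k)$ converges. By (4.3), $\delta(u^k)\to0$ and $u^{k+1}-u^k\to0$. Since $E$ is finite, (4.2) shows that $u^k$ converges to some $\bar u\in E$. The other two limits follow from Lemma 2.3(ii) and (4.4), with $\lambda=R(\bar u)$. □

**Corollary 4.7** *Let $C$ and $Q$ be semialgebraic with $A(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset$, or polyhedral with $A(C)\cap Q\neq\emptyset$. Apply Algorithm 3.1 to (2.1), with the matrices of Proposition 2.1 and the metrics of Theorem 4.5. From every starting point, it stops at a solution of the SFP or converges Q-superlinearly to one.*

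*Proof* In either case, $C\times Q$ and the graph of $A$ are boundedly linearly regular [29]. That is, on bounded sets the distance to their intersection is at most a constant times the sum of the distances to the two sets. So (2.2) holds at every solution. □

**Remark 4.8** If $\sum_k\mu_k^{10}<\infty$, these results also hold for the plain regularized Newton update $x^{k+1}=y^k$ in Step 2. Let $\hat x^k$ be the projected point. The proof of Lemma 3.2 gives $\|y^k-\hat x^k\|_M\le2\mu_k^5\|\hat x^k-x^k\|_M$. By (3.5) and the Cauchy–Schwarz inequality,
$$\|y^k-z\|_M^2\le(1+8\mu_k^{10})\Big(\|x^k-z\|_M^2-\tfrac12\|\hat x^k-x^k\|_M^2\Big).$$
The extra factors have a finite product, so the proofs of Theorem 3.3 and Lemma 4.1 go through with other constants. The later proofs use the update only through (3.4), which remains true.

## 5 Two examples

Algorithm 3.1 has two unusual features: its relative tolerance $\mu_k^5$ tends to zero, and its parameters decay slowly. The examples explain why. In both, $C=\mathbb R^2$, the unique solution is $0$, and (2.2) holds.

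**Example 1** (A fixed tolerance does not suffice) Let $0<\epsilon\le1$, and take
$$Ax=\big(x_1,\ 3x_2,\ \sqrt\epsilon\,(4x_2-x_1),\ \sqrt\epsilon\,(-4x_2-x_1)\big),\qquad Q=\{0\}^2\times(-\infty,0]^2 .$$
All generalized Jacobians of $g$ satisfy $G\succeq D=\operatorname{diag}(1,9)$. We show that (1.1) converges only linearly from an open cone of starting points, for every sequence of sufficiently small parameters.

Let $x=(1,s)$ with $\frac12<s<1$, and put $a=(-1,4)$. Then $G=D+\epsilon aa^T$, $g(x)=Gx$ and $y=\mu(G+\mu I)^{-1}x$. As $\mu\to0$,
$$\frac y\mu\to w=\frac{\big(9+16\epsilon+4\epsilon s,\ 4\epsilon+(1+\epsilon)s\big)}{9+25\epsilon},\qquad\langle a,w\rangle=\frac{4s-9}{9+25\epsilon}<0 .$$
So $g(y)=Dy$ for small $\mu$. The next iterate tends to the projection of $x$ onto $(Dw)^\perp$, which is
$$\frac{1-s\varphi(s)}{1+\varphi(s)^2}\,\big(1,-\varphi(s)\big),\qquad\varphi(s)=\frac{9+16\epsilon+4\epsilon s}{36\epsilon+9(1+\epsilon)s}.$$
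Since $\varphi(\frac12)>\frac12$ and $\varphi(1)<1$, the map $\varphi$ has a fixed point $\bar s\in(\frac12,1)$. There
$$\varphi'(\bar s)=\frac{4\epsilon-9(1+\epsilon)\bar s}{36\epsilon+9(1+\epsilon)\bar s}\in(-1,1).$$
Hence $\varphi$ maps a small closed interval $J$ around $\bar s$ into its interior.

By symmetry, homogeneity and continuity, there are $\bar\mu,c>0$ with the following property. For all $\mu_k\le\bar\mu$, iteration (1.1) preserves the cone $\{x_1>0,\ |x_2|/x_1\in J\}$ and satisfies $\|x^{k+1}\|\ge c\|x^k\|$ on it. The same holds in every metric close to $I$.

For exact steps, the test of [3] reads $\langle e,y-x\rangle\le(1-\eta)\mu\|y-x\|^2$ with $\eta\in(0,1)$. Here $e=-\epsilon\langle a,y\rangle a$ and $\langle a,y\rangle<0<\langle a,x\rangle$. So the left side is negative, and every step passes. Also $\|e\|\le4\epsilon\mu\|y-x\|$ for small $\mu$. Thus, for any fixed $\sigma>0$, every step passes the test $\|e\|\le\sigma\mu\|y-x\|$ when $\epsilon\le\sigma/4$.

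**Example 2** (Fast decay destroys the rate) Let $Q=\{(z,s)\in\mathbb R^2\times\mathbb R:\|z\|\le s\}$ and $Ax=\sqrt2\,(x,x_1/2)$. Then
$$f(x)=\tfrac12\big(\|x\|-x_1/2\big)^2 .$$
Prescribe positive parameters with $\mu_{k+1}/\mu_k\to0$. We show that (1.1), with every step accepted, converges Q-superlinearly only from a null set of starting points.

Let $x=(\cos\theta,\sin\theta)$, $\phi=1-\frac12\cos\theta$ and $\phi'=\frac12\sin\theta$. In the orthonormal frame $(x,x^\perp)$, the Hessian is
$$H=\begin{pmatrix}\phi^2&\phi\phi'\\ \phi\phi'&\phi+\phi'^2\end{pmatrix}\succ0 .$$
Put $w=(H+\mu I)^{-1}x$, and let $\nu$ be $g(w)/\|g(w)\|$ rotated by a right angle. The next iterate is
$$x^+=\mu w+\chi(\theta,\mu)\,\nu,\qquad\chi=\langle Hw-g(w),\nu\rangle .$$
These quantities are analytic in $(\theta,\mu)$, including at $\mu=0$, and $\langle x^+,g(w)\rangle>0$ for $\mu>0$.

The vector $g(w)$ is a positive multiple of $w/\|w\|-(\frac12,0)$. At $\mu=0$, the $x^\perp$-component of the latter is
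$$\phi'\Bigg(1-\frac\phi{\sqrt{(\phi+\phi'^2)^2+\phi^2\phi'^2}}\Bigg).$$
Hence $\chi(\theta,0)$ vanishes only where $\sin\theta=0$, and there to order exactly three. Superlinear convergence therefore forces $\sin\theta_k\to0$. Since $\langle x^+,g(w)\rangle>0$, the directions then converge to one of $\pm(1,0)$. Measure $\theta$ from this limit.

The function $\chi$ is odd in $\theta$. It is $O(\theta^2)$, because $g(w)-Hw$ is a linearization error over an angle $O(\theta)$. So it is divisible by $\theta^3$. At $\mu=0$, the angle of $w$ is $\theta/2$ or $3\theta/2$ to first order. Consequently
$$\tan\theta^+=\frac{a_1\mu\theta+a_2\theta^3}{a_3\mu+a_4\theta^4},$$
where the $a_i(\theta,\mu)$ are analytic and $a_1,a_2,a_3$ are nonzero at $(0,0)$.

Put $z_k=\theta_k/\sqrt{\mu_k}$, and fix a large constant $T$. If $|z_k|\ge T$ for a large $k$, the formula gives $|\theta_{k+1}|\ge|\theta_k|$ and $|z_{k+1}|\ge T$. By induction this contradicts $\theta_k\to0$. So eventually $|z_k|\le T$.

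On $[-T,T]$ we have
$$z_{k+1}=\sqrt{\mu_k/\mu_{k+1}}\;\psi_k(z_k),$$
where $\psi_k$ converges in $C^1$ to a cubic $p_1z+p_3z^3$ with $p_1p_3\ne0$. The zeros of this cubic are simple. So for large $k$, the points of $[-T,T]$ that are mapped into $[-T,T]$ lie in at most three intervals, on each of which $|dz_{k+1}/dz_k|\ge4$. The values of $z_k$ that stay in $[-T,T]$ for $i$ further steps therefore have measure at most $2T(3/4)^i$. Those that stay forever form a null set.

Finally, each map $\theta\mapsto\theta^+$ is analytic on the circle, and it is nonconstant because it fixes $0$ and $\pi$. So preimages of null sets are null, and the claim follows.

## 6 Concluding remarks

At a nonsmooth solution, the rate of the Newton projection method depends on the direction from which the iterates arrive. For convex semialgebraic problems with a local error bound, a tight test and slowly decreasing parameters make the method find and keep a suitable direction, after finitely many changes of metric.

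The result has limits. It gives superlinear convergence but no order greater than one, which the multi-step methods of [16,17] achieve under their own assumptions. Example 2 shows that prescribing a faster decay of $\mu_k$ does not remove this limit. We give no bound on when the rejections cease, and the constants in Algorithm 3.1 were chosen for the proof and not tested numerically. We also do not know whether the changes of metric can be omitted, or whether $C$ can be kept as a constraint of the Newton subproblem as in [3].
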